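# The Phase Transition of Linear Regression under Missing or Corrupted Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian linear regression in $d$ dimensions when an adversary may erase, or replace, an $\eta$-fraction of each column of the data. Diakonikolas, Diakonikolas, Kane, Lee and Pittas found the optimal error outside the range $0.49/d\le\eta\le(2+c)/d$. Inside that range their bounds differ by an unbounded factor. We give one formula for the optimal error that also covers this range. The error has a phase transition at exactly $\eta=1/(d+1)$ for erasures and $\eta=1/(2(d+1))$ for replacements. The formula is tight up to constants away from the transition and up to logarithmic factors near it. At relative distance $\varepsilon$ above the transition the noiseless error grows like $\varepsilon^{1/4}$, and at the transition it grows like the fifth root of the noise level. Between the two thresholds, knowing where the damage is can improve the error by an arbitrarily large factor. For erasures below the threshold and a strong signal, the optimal error is exactly $\sigma\tan(\pi(d+1)\eta/2)$.

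## 1 Introduction

The entries of a data table often come from different instruments, so a sample may be reliable in some coordinates and unreliable in others. With many coordinates, a little damage in each column is enough to reach every row. This paper determines what happens to linear regression as the undamaged rows run out.

**Erased entries.** When the chance that a value is missing depends on the value itself, the data are missing not at random [Rub76]. Parameters may then be unidentifiable, and more samples need not help.

**Replaced entries.** Robust statistics [Hub64] traditionally treats whole samples as outliers. Its cellwise version [AVYZ09, RR23] allows individual entries to be wrong, at unknown locations.

We work in the model of [DDKLP26], which treats both kinds of damage.

**Definition 1.1 (Linear regression).** $P_\beta$ is the law of $Z=(X,y)$, where $X\sim\mathcal N(0,I_d)$, $y=\beta^\top X+\xi$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

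**Definition 1.2 (Adversaries and optimal error).** An adversary sees $n$ independent samples from $P_\beta$ and selects at most $\eta n$ entries in each of the $d+1$ columns. In the *missing* model it erases them. In the *corrupted* model it overwrites them. The *optimal error* $\mathcal E=\mathcal E(d,\eta,\sigma,b)$ is the infimum of all $r$ for which some estimator satisfies $\mathbb P[\|\hat\beta-\beta\|>r]\to0$ as $n\to\infty$, uniformly over $\|\beta\|\le b$ and over adversaries. The estimator knows $\eta,\sigma,b$.

The main theorem of [DDKLP26] shows that $\mathcal E$ is $O(\sigma)$ for small $\eta d$ and grows with $b$ for large $\eta d$. It does not locate or describe the change between these behaviors. We ask:

> *At what budget does the error start to depend on the signal, and how large is it near that budget?*

In the ranges covered by that theorem, the two models have the same error up to constants. This leaves a second question:

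> *Are erasures as harmful as replacements at every budget?*

### 1.1 Our Results

We first record the best previous bounds that we know of. Our proofs do not use them.

**Fact 1.3** ([DDKLP26, Fact 1.4 and Theorem 1.5]). Let $d$ be large and $E_0=\min\{b,\eta\sqrt d(b+\sigma)\}$. In both models the optimal error is $\Theta(\min\{E_0,\eta d\sigma\})$ for $\eta<0.49/d$, and $\Theta_c(E_0)$ for $\eta\ge(2+c)/d$.

For the remaining $\eta$ and $b\ge\sigma\sqrt d$, these results place the error between $\Omega(\sigma)$ and $O(b/\sqrt d)$.

Define the *load* and two associated quantities by

$$
\lambda=\begin{cases}(d+1)\eta&\text{(missing)},\\ 2(d+1)\eta&\text{(corrupted)},\end{cases}
$$

$$
\psi=\min\Big\{1,\ \max\big\{(\lambda-1)_+^{1/4},\ (\sigma\sqrt d/b)^{1/5},\ d^{-1/2}\big\}\Big\},\qquad L=\log(e/\psi).
$$

For $t>0$ let

$$
R(t)=\min\Big\{b,\ \ t\,\frac{\lambda(b+\sigma)}{\sqrt d},\ \ \frac{\lambda\sigma}{(1-\lambda)_+}\Big\}.
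$$

Throughout, a fraction with denominator $(1-\lambda)_+$ is read as $+\infty$ when $\lambda\ge1$.

**Theorem 1.4 (Optimal error in all regimes).** Let $d\ge2$, $\eta\in(0,1]$, $b>0$ and $\sigma\ge0$, with $(\lambda,\sigma)\ne(1,0)$. In both models,

$$
R(\psi L^{-3/2})\ \lesssim\ \mathcal E\ \lesssim\ R(\psi L),
$$

with absolute constants. If $|\lambda-1|\ge c>0$, then $\mathcal E=\Theta_c(R(1))$.

As in [DDKLP26], the lower bounds use vectors of norm exactly $b$ and force failure with probability at least $1/2-o(1)$. Table 1 shows the noiseless case.

| Budget $\eta$, with $0<\varepsilon<1$ | Missing | Corrupted |
|---|---|---|
| $\frac{1-\varepsilon}{2(d+1)}$ | $0$ | $0$ |
| $\frac{1+\varepsilon}{2(d+1)}$ | $0$ | $\tilde\Theta\big(\varepsilon^{1/4}b/\sqrt d+b/d\big)$ |
| $\frac{1+\varepsilon}{d+1}$ | $\tilde\Theta\big(\varepsilon^{1/4}b/\sqrt d+b/d\big)$ | $\Theta(b/\sqrt d)$ |

*Table 1: Optimal error for $\sigma=0$. The notation $\tilde\Theta$ hides only powers of $L$.*

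Below the threshold we can also find the constant.

**Theorem 1.5 (Exact error).** In the missing model with $d\ge2$ and $\lambda<1$,

$$\mathcal E\le\sigma\tan(\pi\lambda/2).$$

Equality holds if $b\ge Cd\sigma/(1-\lambda)$, where $C$ is an absolute constant.

We draw some consequences.

**Erasures versus Replacements.** The second question has a negative answer. At $\eta=\frac{3}{4(d+1)}$ and $b\ge\sigma\sqrt d$, the error is $\Theta(\sigma)$ with missing data and $\Theta(b/\sqrt d)$ with corrupted data. Least squares on the complete samples attains the first rate with $O(d)$ samples (Proposition A.1).

**Shape of the Transition.** For $\sigma=0$ the error is discontinuous: it jumps from $0$ to $\Omega(b/d)$ as $\lambda$ passes $1$. For $\lambda=1$ and $0<\sigma\le b/\sqrt d$, it is $\tilde\Theta\big(\sigma^{1/5}(b/\sqrt d)^{4/5}+b/d\big)$.

**Scope.** Theorems 1.4 and 1.5 are information-theoretic. Near $\lambda=1$, a factor of at most $O(L^{5/2})$ separates our upper and lower bounds.

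### 1.2 Overview of Techniques

Following [LPRT21, DDKLP26], we study couplings of $P_\beta$ and $P_{\beta'}$ in which few coordinates disagree. Load $\lambda$ pays for $\lambda$ disagreements per sample, spread evenly over the columns. In this overview $b=\sqrt d$, $\delta=\|\beta'-\beta\|$, and logarithms are ignored.

**One disagreement per sample.** Without noise, every coupled pair differs somewhere. For $\delta\lesssim d^{-1/2}$ we build a coupling in which it differs exactly once. We try to shift a random coordinate, and if the shift is rejected we flip the sign of a designated coordinate instead. This locates the threshold.

**The staircase.** For larger $\delta$, a $\delta^2$-fraction of the coordinates is divided into blocks. On these blocks $\beta$ is an arithmetic progression, and $\beta'$ is the same progression moved by one term. Mass can then be carried from $P_\beta$ to $P_{\beta'}$ along paths that change one block at a time and preserve the label. Only a $\delta^2$-fraction of the paths pass through regions of too little density, and these cost $\delta^4$ extra disagreements. Noise saves $\sigma/\delta$. The balance

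$$\lambda-1\approx\delta^4-\sigma/\delta$$

gives both exponents.

**A matching obstruction.** When only one coordinate changes, the sign of $(\beta'-\beta)^\top X$ dictates the direction of the change. We construct a statistic whose mean must increase, although single changes almost never increase it. This forces $\delta^4$ extra disagreements for every pair $\beta,\beta'$ with $\delta\gg d^{-1/2}$.

### 1.3 Preliminaries

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail, and $\gamma$ for the standard Gaussian in any dimension. Measures are identified with their densities when these exist. The total mass of a measure $S$ is $|S|$, and its image under a map $A$ is $AS$.

For a pair of regressors, put $\Delta=\beta'-\beta$ and $\delta=\|\Delta\|$. Conditioning on $X$ gives, for $\delta>0$,

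$$
D_{\rm TV}(P_\beta,P_{\beta'})=\mathbb E\Big[2\Phi\Big(\frac{|\Delta^\top X|}{2\sigma}\Big)-1\Big]=\frac2\pi\arctan\frac{\delta}{2\sigma}. \tag{1}
$$

This equals $1$ when $\sigma=0$. We also use $\frac2\pi\arctan x\ge\frac12\min\{1,x\}$ for $x\ge0$.

In a maximal coupling $(U,U')$ of two univariate Gaussians of equal variance, the unmatched parts lie on opposite sides of the midpoint of the means. Hence $\mathbb E|U-U'|=|\mathbb EU-\mathbb EU'|$.

## 2 Warm-up: Coupling with One Disagreement and Proof of Theorem 1.5

**From couplings to estimation.** Call a coupling of $P_\beta$ and $P_{\beta'}$ a *$\lambda$-coupling* if each of the $d+1$ coordinates disagrees with probability at most $\lambda/(d+1)$. The next lemma is the reduction of [LPRT21, DDKLP26], arranged to lose no part of the budget.

**Lemma 2.1.** Let $\|\beta\|,\|\beta'\|\le b$. Suppose that, at some noise level at most $\sigma$, there is a coupling with $y=y'$ and $\mathbb P[X_j\ne X_j']<\lambda/d$ for every $j$. Then $\mathcal E\ge\delta/2$.

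*Proof.* Add common noise to the labels to reach level $\sigma$. A union bound gives $D_{\rm TV}(P_\beta,P_{\beta'})<\lambda$. Since the laws of $X$ agree, there is a second coupling with $X=X'$ and $\mathbb P[y\ne y']<\lambda$. Mix the two with weights $d/(d+1)$ and $1/(d+1)$. Every coordinate now disagrees with probability strictly less than $\lambda/(d+1)$.

Draw $n$ independent pairs. The adversary can do this by sampling a partner for each clean sample. In the missing model, erase the disagreements. In the corrupted model, present a uniformly chosen member of each pair. The resulting table has the same law under both hypotheses.

Under either hypothesis, each entry is altered with probability strictly less than $\eta$. So the budgets are respected with probability $1-o(1)$, and otherwise the adversary does nothing. No estimate is at distance less than $\delta/2$ from both regressors. ∎

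The converse is a minimum-distance argument in the style of [DL88], proved in Appendix B. The *radius* of a set is that of the smallest ball containing it.

**Lemma 2.2.** There are $\beta_0,\dots,\beta_d$ of norm at most $b$, forming a set of radius at least $\mathcal E$, such that every two of the $P_{\beta_i}$ have a $\lambda$-coupling. In the missing model, all $d+1$ laws can moreover be coupled to coincide with probability at least $1-\lambda$.

**An exact coupling.** For nearby regressors we construct a maximal coupling that never changes more than one coordinate.

**Proposition 2.3.** There is an absolute constant $c_*\in(0,1)$ with the following property. Let $h>0$ and $h+\sigma\le c_*b/d$. Set $\beta=(-h,w,\dots,w)$ and $\beta'=(h,w,\dots,w)$, with $w>0$ chosen to make the norms $b$. Then there is a coupling with $y=y'$ and

$$\mathbb P[X_j\ne X_j']\le\frac1d\cdot\frac2\pi\arctan\frac h\sigma\qquad\text{for all }j.$$

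*Proof.* Write $X=(X_1,W)$. For $t>0$, draw $W\sim\gamma$ and a uniform index $J\in[d-1]$, and put $W'=W+te_J$. The density of $W'$ relative to $\gamma$ is

$$r_t(x)=\frac1{d-1}\sum_je^{tx_j-t^2/2}.$$

Keep the pair with probability $\min\{1,1/r_t(W')\}$, and call the resulting sub-probability measure $\pi_t$. Let $\pi_{-t}$ be $\pi_t$ with its two components exchanged.

For either sign of $t$, denote the marginals of $\pi_t$ by $\gamma_t$ and $\gamma_{-t}$. Both are at most $\gamma$, and

$$1-|\pi_t|=\tfrac12\mathbb E_\gamma|r_{|t|}-1|\le\tfrac12\sqrt{\frac{e^{t^2}-1}{d-1}}\le\frac{|t|e^{t^2/2}}{2\sqrt{d-1}}. \tag{2}$$

Let $z=y-w\sum_jW_j$. Under both hypotheses $(X_1,z)$ is independent of $W$. Call its two laws $Q$ and $Q'$, and put $S=(Q-Q')_+$ and $S'=(Q'-Q)_+$. Negating either $X_1$ or $z$ exchanges $Q$ and $Q'$, and so maps $S$ to $S'$. By (1), $|S|=\frac2\pi\arctan(h/\sigma)$.

On the common part of $Q$ and $Q'$, make the samples equal. For $(X_1,z)$ drawn from $S$, put $t=2z/w$ and use two branches:

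1. With measure $\pi_t$ for $(W,W')$, set $(X_1',z')=(X_1,-z)$.
2. With measure $\gamma-\gamma_t$ for $W=W'$, set $(X_1',z')=(-X_1,z)$.

Each branch preserves $y$ and changes one covariate. The first marginal is correct by construction. For the second, both branches map $S$ to $S'$. Given $(X_1',z')$, they give $W'$ the measures $\gamma_{2z'/w}$ and $\gamma-\gamma_{2z'/w}$, which sum to $\gamma$.

It remains to balance the branches. Let $s^2=h^2+\sigma^2$, so that $z/s$ is standard normal under both laws. Given $z$, the two laws of $X_1$ are at total variation distance at most $\min\{1,h|z|/(s\sigma)\}$. Under $S/|S|$, the density of $z/s$ at $x$ is therefore at most $2(1+|x|)\varphi(x)$.

Since $s/w\lesssim c_*$, (2) shows that branch 2 has conditional probability

$$q\lesssim \frac{s}{w\sqrt{d-1}}\lesssim \frac{c_*}{d}.$$

For small $c_*$ we get $q\le1/d$. Multiply every $\pi_t$ by $(1-1/d)/(1-q)\le1$ and repeat the construction. Branch 2 now has conditional probability $1/d$, and branch 1 changes a uniform coordinate of $W$. ∎

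**Proof of Theorem 1.5.** If $\sigma=0$, the vectors in Lemma 2.2 coincide by (1), so $\mathcal E=0$. Assume $\sigma>0$.

For the lower bound, take any $0<h<\sigma\tan(\pi\lambda/2)$. Then $h+\sigma\le2\sigma/(1-\lambda)$. With $C=2/c_*$, Proposition 2.3 and Lemma 2.1 give $\mathcal E\ge h$.

For the upper bound, let the set in Lemma 2.2 have radius $r$, which we may assume positive. Let $u_i$ be the vectors from the center of its smallest ball to its distinct points on the boundary. Their convex hull contains $0$, so $M(X)=\max_iu_i^\top X\ge0$. Compute the integral of the minimum of the corresponding densities, and use the convexity of $\bar\Phi$ on $[0,\infty)$:

$$1-\lambda\le\mathbb E\,2\bar\Phi\Big(\frac{M(X)+M(-X)}{2\sigma}\Big)\le2\,\mathbb E\,\bar\Phi\big(M(X)/\sigma\big).$$

We claim that $M(X)$ stochastically dominates $r|X_1|$. The argument is adapted from Linhart's, as used in [BS10]. The cone on which $u_i$ attains the maximum is convex, contains $u_i$, and lies in $\{x:u_i^\top x\ge0\}$. Fix $\|X\|$ and the direction of the component of $X$ orthogonal to $u_i$. Membership in the cone then restricts the angle between $X$ and $u_i$ to an initial segment of $[0,\pi/2]$. Thus $u_i^\top X$ is stochastically larger when conditioned on the cone than when conditioned on the halfspace. Averaging over the cones proves the claim.

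It follows that $1-\lambda\le2\,\mathbb E\,\bar\Phi(r|X_1|/\sigma)=\frac2\pi\arctan(\sigma/r)$, that is, $r\le\sigma\tan(\pi\lambda/2)$. ∎

## 3 A Sharper Core Coupling

Lemma 3.1 of [DDKLP26] changes the sum of a Gaussian vector by $t$ with at most $1+|t|$ expected disagreements. Near the transition we cannot afford the term $|t|$. We make it exponentially small, starting from a one-dimensional statement.

**Claim 3.1.** For $0<\tau\le1$ there is a coupling of two standard normals with $W'-W\in\{-\tau,0,\tau\}$ and $\mathbb P[W'=W]\le2e^{-2/\tau^2}$.

*Proof.* Let $\omega(x)=\sum_{i\ge0}(-1)^i\varphi(|x|+(i+\frac12)\tau)$, which is nonnegative. The sum $\omega(z-\tau/2)+\omega(z+\tau/2)$ equals $\varphi(z)$ if $|z|\ge\tau/2$. Otherwise it equals $\varphi(z)-\sum_{i\in\mathbb Z}(-1)^i\varphi(z+i\tau)$.

Put $\epsilon=e^{-2/\tau^2}$. For $|z|\le1/2$, Poisson summation gives

$$\Big|\sum_{i\in\mathbb Z}(-1)^i\varphi(z+i\tau)\Big|\le\frac2\tau\sum_{j\ge1\text{ odd}}e^{-\pi^2j^2/(2\tau^2)}\le\epsilon\,\varphi(z).$$

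Place mass $(1-\epsilon)\omega(x)\,dx$ on each of the pairs $(x-\frac\tau2,x+\frac\tau2)$ and $(x+\frac\tau2,x-\frac\tau2)$. The two marginals are equal and lie between $(1-\epsilon)^2\varphi$ and $\varphi$. Put the remaining mass on the diagonal. ∎

Define $\chi(0)=0$, $\chi(t)=e^{-1/t^2}$ for $0<|t|\le1$, and $\chi(t)=3|t|$ for $|t|>1$. This function increases with $|t|$, and

$$\chi(t)\le3|t|,\qquad \chi(\tau z)\lesssim e^{-1/\tau}e^{z^2/4}\quad(0<\tau\le1). \tag{3}$$

For the second bound, use $(\tau z)^{-2}+z^2/4\ge1/\tau$ if $|\tau z|\le1$, and $1/\tau<|z|$ otherwise.

**Lemma 3.2 (Core coupling).** Let $k$ be a power of two. The laws of $\mathcal N(0,I_k)$ conditioned on coordinate sum $s$ and on coordinate sum $s+t$ have a coupling with at most $\mathbf 1(t\ne0)+\chi(t)$ expected disagreements.

*Proof.* The cases $t=0$ and $k=1$ are immediate. Otherwise split the coordinates into halves with sums $s_1,s_2$. The variable $W=(s_1-s_2)/\sqrt k$ is standard normal and independent of the total. Given $s_1,s_2$, the halves are independent conditioned Gaussians.

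For $|t|\le1$, couple $W$ and $W'$ by Claim 3.1 with $\tau=|t|/\sqrt k$, and recurse on the halves. If $W'\ne W$, one half-sum moves by $t$ and the other stays fixed. If $W'=W$, both move by $t/2$.

Let $H_k$ be the supremum of the expected number of disagreements over shifts of size at most $|t|$. Then $H_1=1$ and $H_k\le(1+2e^{-2k/t^2})H_{k/2}$. With $q=e^{-1/t^2}\le1/e$,

$$H_k\le\exp\big(2(q^4+q^8+\cdots)\big)\le1+q.$$

For $|t|>1$, take $W'=W$ repeatedly until each piece is a single coordinate or has shift at most $1$. There are at most $2|t|$ pieces, each costing at most $1+1/e$. ∎

## 4 Proof of the Lower Bound in Theorem 1.4

In this section and the next, we rescale the labels so that $b=\sqrt d$.

**The staircase instance.** Let $K$ be odd and $f$ a power of two, with $k=Kf\le d/2$, and let $0<h\le1/K$. Divide the first $k$ coordinates into $K$ blocks of size $f$. For $j$ in block $i\in[K]$, set

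$$\beta_j=h(K-2i),\qquad\beta_j'=h(K-2i+2).$$

Call the other $d-k$ coordinates the *bulk*. On the bulk, both vectors take the value $w\in[1,\sqrt2]$ that makes their norms $\sqrt d$. Then $\delta=2h\sqrt k$.

Let $m$ be the largest power of two not exceeding $d-k$, and let $U$ be the sum of the first $m$ bulk coordinates. The rest of the bulk will be shared by the two samples, and $Y$ denotes the label with its contribution removed. Let $x\in\mathbb R^K$ list the block sums divided by $\sqrt f$. Under $P_\beta$,

$$Y=\theta^\top x+V,\qquad \theta_i=h\sqrt f(K-2i),\qquad V=wU+\xi\sim\mathcal N(0,v^2),$$

where $v^2=w^2m+\sigma^2\asymp d+\sigma^2$. Define $\theta'$ in the same way from $\beta'$. Put

$$\bar\theta=\frac{\theta+\theta'}2,\qquad\rho=\frac1{\sqrt K}\sum_ix_i,\qquad g=\frac{Y-\bar\theta^\top x}v,\qquad\kappa=\frac\delta{2v}.$$

Then $(\theta'-\theta)^\top x=\delta\rho$ and $\sum_i\bar\theta_i=0$. The two densities of $(x,Y)$ and their minimum are

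$$P=\frac{\gamma(x)\varphi(g+\kappa\rho)}v,\qquad P'=\frac{\gamma(x)\varphi(g-\kappa\rho)}v,\qquad P_0=\frac{\gamma(x)\varphi(|g|+\kappa|\rho|)}v.$$

Let $S=P-P_0$. We record three properties:

- Its mass is $|S|=\frac2\pi\arctan\kappa$.
- Its $\rho$-marginal is $\varphi(\rho)(2\Phi(\kappa|\rho|)-1)\le\kappa|\rho|\varphi(\rho)$.
- Under $S/|S|$, the component of $x$ orthogonal to the all-ones vector is standard Gaussian and independent of $(\rho,g)$.

**Routing the excess mass.** For $0\le i\le K$, let $A_i$ fix $Y$ and send $x$ to

$$A_ix=x-\frac{2\rho}{\sqrt K}(e_1+\dots+e_i).$$

This map multiplies $\rho$ by $a_i=1-2i/K$, and its determinant is $a_i\ne0$. The map $A_K$ is the reflection that exchanges $P$ with $P'$ and $\theta$ with $\theta'$. The arithmetic progression gives the key identity

$$\theta'^\top A_ix-\theta^\top A_{i-1}x=\delta a_{i-1}\rho-\frac{2\rho}{\sqrt K}\theta_i'=0. \tag{4}$$

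**Lemma 4.1.** Write $S=S_0+S_1$ with $S_0,S_1\ge0$, and suppose that $D=P_0-\sum_{i=1}^{K-1}A_iS_0\ge0$. Then $P_\beta$ and $P_{\beta'}$ have a coupling with $y=y'$ and

$$
\mathbb P[X_j\ne X_j']\le\begin{cases}\dfrac1f\displaystyle\int\big(1+\chi(2\rho\sqrt{f/K})\big)\,dS&\text{in the blocks},\\[3mm]\dfrac1{d-k}\displaystyle\int\mathbb E\big[\mathbf 1(U\ne U')+\chi(U-U')\big]\,dD&\text{in the bulk}.\end{cases}
$$

Here, given $(x,Y)$, the pair $(U,U')$ is a maximal coupling of Gaussians with standard deviation $\sigma\sqrt m/v$ whose means differ by $wm\delta\rho/v^2$.

*Proof.* Couple $P$ and $P'$ by

$$\sum_{i=1}^K(A_{i-1},A_i)S_0+(A_0,A_K)S_1+(A_0,A_0)D.$$

The marginals are $P_0+S=P$ and $P_0+A_KS=P'$, and $Y=Y'$ throughout.

On the first two terms $V=V'$, by (4) and by the reflection property, so the samples can share the bulk and the noise. On the last term $V'=V-\delta\rho$. Since $U\mid V\sim\mathcal N(wmV/v^2,\,m\sigma^2/v^2)$, we can couple $U$ and $U'$ as stated.

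Given all these sums, apply Lemma 3.2 independently to each block and to the first $m$ bulk coordinates. Every unit of $S$, whether in $S_0$ or in $S_1$, moves each block sum once, by $-2\rho\sqrt{f/K}$.

Finally, permute each block and the bulk uniformly at random, using the same permutations for both samples. This preserves the marginals and spreads the disagreements evenly. ∎

**Away from the transition.** The case $K=1$ has the form of the two-block instance of [DDKLP26], and it recovers their rates.

**Proposition 4.2.** We have $\mathcal E\gtrsim\min\{b,\ \lambda(b+\sigma)/\sqrt d,\ \lambda\sigma\}$. If $\lambda$ is at least an absolute constant $C_0$, the third term can be omitted.

*Proof.* Take $K=1$, $f\in(d/4,d/2]$ and $S_0=0$. Every $\delta\in(0,b]$ is available.

By (3), a block coordinate disagrees with probability $O(\kappa/\sqrt d)$. Given $(x,Y)$, we have $\mathbb P[U\ne U']\le\min\{1,\delta|\rho|/\sigma\}$ and $\mathbb E|U-U'|\lesssim\kappa\sqrt d\,|\rho|$. Since $D\le P$,

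$$d\max_j\mathbb P[X_j\ne X_j']\lesssim\frac{\delta\sqrt d}{b+\sigma}+\min\{1,\delta/\sigma\}.$$

Choose $\delta$ to be a small constant times the claimed bound, and apply Lemma 2.1. ∎

**Near the transition.** We now use many blocks.

**Proposition 4.3.** There are absolute constants $r_0,c_1\in(0,1)$ and $C_1$ with the following property. Suppose that $d^{-1/2}\le r\le r_0$, $\sigma\le r$, $\frac12\le\lambda\le2$, and

$$\lambda-1+c_1\sigma/r\ \ge\ C_1r^4\log^6(1/r). \tag{5}$$

Then some staircase instance with $\delta\asymp r$ satisfies the hypothesis of Lemma 2.1.

*Proof.* **Parameters.** Put $\ell=\log(1/r)$. Let $f$ be the power of two in $(r\sqrt d/2,\,r\sqrt d]$, and let $K$ be the least odd integer that is at least $400\ell^2f$. Then $k/d\asymp r^2\ell^2$, which is below $1/2$ for small $r_0$.

Choose $h$ so that

$$|S|=(1-r^5)\lambda f/d. \tag{6}$$

This is possible by continuity. Indeed, $|S|\to0$ as $h\to0$, while at $h=1/K$ we have $\kappa\asymp1/(\ell\sqrt d)$, which is much larger than $f/d$. With this choice,

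$$\kappa\asymp r/\sqrt d,\qquad\delta\asymp r,\qquad\kappa K\asymp r^2\ell^2.$$

Set $T=2\sqrt\ell$ and $\Lambda=1/(C_2r^2\ell^3)$, where $C_2$ is a large constant. Take $r_0$ small enough that $\Lambda>1$ and $\kappa KT^2\le1$. Let $S_0$ be the restriction of $S$ to the set where

$$|\rho|\le T,\qquad|g|\le T,\qquad\gamma(x)\le\Lambda\,\gamma(A_ix)\ \text{ for all }i. \tag{7}$$

**The paths fit under $P_0$.** We have $\sum_{j\le i}\bar\theta_j=h\sqrt f\,i(K-i)$. So on the set (7), the map $A_i$ changes $g$ by at most $\kappa K|\rho|/2\le1/T$. It does not increase $|\rho|$. Hence, on that set,

$$S\le(e^{2\kappa|g\rho|}-1)P_0\lesssim\kappa T|\rho|P_0,\qquad P_0(x,Y)\lesssim\Lambda P_0(A_ix,Y).$$

Changing variables, the density of $A_iS_0$ at a point with coordinate $\rho$ is at most a constant times

$$\kappa T\Lambda\,P_0\,\frac{|\rho|}{a_i^2}\,\mathbf 1\big(|a_i|\ge|\rho|/T\big).$$

The numbers $Ka_i$ are distinct nonzero integers, and $\sum_{|j|\ge s}j^{-2}\le4/s$ for every $s>0$. Therefore

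$$\sum_{i=1}^{K-1}A_iS_0\lesssim\kappa KT^2\Lambda\,P_0\lesssim P_0/C_2.$$

Fix $C_2$ so that $D\ge P_0/2$.

**Few paths are discarded.** Let $B_i=K^{-1/2}\sum_{j\le i}x_j-(i/K)\rho$. Expanding the square gives $\gamma(x)/\gamma(A_ix)=e^{-2\rho B_i}$.

Under $S/|S|$, the $B_i$ are distributed as a standard Brownian bridge at times $i/K$, independently of $\rho$. The maximum of a bridge exceeds $s>0$ with probability $e^{-2s^2}$. So the $S$-mass with $|\rho|\le T$ that violates the last condition in (7) is at most

$$\int_{-T}^T\kappa|\rho|\exp\Big(-\frac{\rho^2}2-\frac{\log^2\Lambda}{2\rho^2}\Big)d\rho\le\frac{\kappa T^2}\Lambda.$$

The mass with $|\rho|>T$ is $O(\kappa e^{-T^2/2})$. The mass with $|\rho|\le T<|g|$ is

$$\int_{-T}^T\varphi(\rho)\big[\bar\Phi(T-\kappa|\rho|)-\bar\Phi(T+\kappa|\rho|)\big]d\rho\lesssim\kappa e^{-T^2/2}.$$

Since $e^{-T^2/2}=r^2$, we conclude that $|S_1|\lesssim\kappa r^2\ell^4$ and $K|S_1|\lesssim r^4\ell^6$.

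**Disagreements in the blocks.** We have $2\sqrt{f/K}\le1/(10\ell)$. By (3),

$$\int\chi(2\rho\sqrt{f/K})\,dS\lesssim r^{10}\kappa\lesssim r^{10}|S|.$$

By (6), each block coordinate disagrees with probability at most $(1-r^5)(1+O(r^{10}))\lambda/d<\lambda/d$.

**Disagreements in the bulk.** First,

$$|D|=1-|S|-(K-1)|S_0|\le1-K|S|+K|S_1|=1-\lambda k/d+O(r^4\ell^6).$$

Next, suppose that $\sigma>0$. Given $(x,Y)$, we have $\mathbb P[U=U']\ge2\bar\Phi(\delta|\rho|/(2\sigma))$. This is bounded below by a constant on $\{|\rho|\le\min(1,\sigma/\delta)\}$. That set has $D$-mass $\Omega(\sigma/r)$, because $D\ge P_0/2$. Hence, for an absolute constant $c_1\in(0,1)$,

$$\int\mathbb P[U=U']\,dD\ge c_1\sigma/r.$$

This inequality is trivial if $\sigma=0$.

Finally, $|U-U'|\le\delta|\rho|+\sigma(|\zeta|+|\zeta'|)$, where $\zeta$ and $\zeta'$ are each standard normal given $(x,Y)$. Since $D\le P$ and $\delta,\sigma\lesssim r$, (3) gives $\int\mathbb E\chi(U-U')\,dD\lesssim e^{-\Omega(1/r)}$.

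Altogether, the bulk integral in Lemma 4.1 is at most

$$1-\lambda k/d-c_1\sigma/r+O(r^4\ell^6).$$

For large $C_1$, (5) makes this strictly smaller than $\lambda(d-k)/d$. ∎

**Combining the regimes.** Let $c_2=c_1/2$. Proposition 4.2 gives $\mathcal E\gtrsim R(1)$ if $\sigma\ge1$, if $\lambda\le1-c_2$, or if $\lambda\ge C_0$. In the remaining case we may assume $\lambda\le2$, since lowering $\lambda$ to $2$ leaves $\psi=1$. It suffices to prove $\mathcal E\gtrsim r$ for

$$r=\min\Big\{c_3\psi L^{-3/2},\ \frac{c_2\sigma}{(1-\lambda)_+}\Big\},$$

where $c_3$ is a small constant. Assume $r>0$ and put $\sigma_0=\min\{\sigma,r\}$. Then

$$(1-\lambda)_+\le c_2\sigma_0/r. \tag{8}$$

Suppose first that $r\le d^{-1/2}$. Use Proposition 2.3 with $h=c_*r/2$ and noise level $c_*\sigma_0/2$. We have

$$\tfrac2\pi\arctan(r/\sigma_0)\le1-\sigma_0/(2r)<\lambda.$$

The last inequality is clear for $\lambda>1$. For $\lambda\le1$ we have $\sigma_0>0$, and it follows from (8). Lemma 2.1 gives $\mathcal E\gtrsim r$.

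Suppose now that $r>d^{-1/2}$. Then $\psi>d^{-1/2}$, so either $\lambda-1\ge\psi^4$ or $\sigma\ge\psi^5$. By (8),

$$\lambda-1+c_1\sigma_0/r\ge(\lambda-1)_++c_2\sigma_0/r\ge c_2\psi^4.$$

On the other hand, $r^4\log^6(1/r)\le c_3^4(3+\log(1/c_3))^6\psi^4$. For small $c_3$, Proposition 4.3 applies at noise level $\sigma_0$, and Lemma 2.1 again gives $\mathcal E\gtrsim r$.

For the last sentence of Theorem 1.4, Proposition 4.2 gives the lower bound when $\lambda\le1-c$. When $\lambda\ge1+c$, use $\psi\ge\min\{1,c^{1/4}\}$. ∎

## 5 Proof of the Upper Bound in Theorem 1.4

By Lemma 2.2, it suffices to bound $\delta$ for a pair $\beta,\beta'$ of norm at most $b=\sqrt d$ that has a $\lambda$-coupling $(Z,Z')$. Fix such a pair.

**Lemma 5.1.** We have $\|\Delta\|_\infty\lesssim\lambda(b+\sigma)/d$ and $\delta\lesssim R(1)$.

*Proof.* Put $q=\lambda/(d+1)$. Let $s\ge s'$ be the standard deviations of the labels, exchanging the samples if necessary. The case $s=0$ is trivial. Comparing the probabilities of $\{|y|\le s\}$ gives $s-s'\lesssim qs$, which settles the first claim if $s'=0$.

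Otherwise, use $\mathbb P[X_jy>0]=\frac12+\frac1\pi\arcsin(\beta_j/s)$. The two values of this probability differ by at most $2q$. So $|\beta_j/s-\beta_j'/s'|\le2\pi q$, and $|\Delta_j|\lesssim qs$.

For the second claim, use $\delta\le2b$ and $\delta\le\sqrt d\|\Delta\|_\infty$. If $\lambda<1$, then $D_{\rm TV}\le\lambda$, and (1) gives $\delta\le2\sigma\tan(\pi\lambda/2)\lesssim\lambda\sigma/(1-\lambda)$. ∎

This proves the upper bound when $\psi$ exceeds a small constant $\psi_0$. If $\psi\le\psi_0$ and $\lambda\le1/2$, it gives $\delta\lesssim\lambda\sigma\le\lambda\psi$, which also suffices. The next proposition covers the remaining case.

**Proposition 5.2.** If $\psi\le\psi_0$, then $\delta\lesssim\psi L$.

*Proof.* We have $\lambda\le1+\psi^4$, $\sigma\le\psi^5$ and $d\ge\psi^{-2}$. Lemma 5.1 gives $\|\Delta\|_\infty\lesssim d^{-1/2}$ and $\delta\lesssim1$. We may assume $\delta\ge\psi L$.

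Let $N$ be the number of coordinates in which $Z$ and $Z'$ differ. By (1), $\mathbb P[N=0]\le2\sigma/\delta\le2\psi^4$. Since $\mathbb EN\le\lambda$,

$$\mathbb E[N\mathbf 1(N\ge2)]\le2\big(\mathbb EN-1+\mathbb P[N=0]\big)\lesssim\psi^4. \tag{9}$$

**The statistic.** Change the signs of coordinates so that $\Delta\ge0$. We may assume that $A=\{j:\beta_j'\ge0\}$ satisfies $\|\Delta_A\|^2\ge\delta^2/2$. If it does not, replace $(\beta,\beta')$ by $(-\beta',-\beta)$. This preserves $\Delta$, and the new set $A$ contains the complement of the old one. Set

$$a=\frac{\Delta_A}{\|\Delta_A\|},\qquad\mu=\frac{a^\top\Delta}\delta\ge\frac1{\sqrt2},\qquad p=\psi^2L,\qquad M=\bar\Phi^{-1}(p)\asymp\sqrt L,\qquad T=8\sqrt L.$$

Let $[x]_T$ denote $x$ clipped to $[-T,T]$. Put $G=a^\top X$ and $\bar G=\sum_ja_j[X_j]_T$. By independence and symmetry,

$$\mathbb E(G-\bar G)^2=\mathbb E(|X_1|-T)_+^2\lesssim\psi^{32}.$$

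Changing one coordinate changes $\bar G$ by at most

$$\iota=2T\|a\|_\infty\lesssim\frac T{\delta\sqrt d}\lesssim\frac1M. \tag{10}$$

Let $H=\emptyset$ if $d\ge\psi^{-6}$, and $H=\{j:|\beta_j|>1/\psi\}$ otherwise. Put $Y=y-\beta_H^\top X_H$. Our statistic is $F(Z)=F_1(Y)F_2(\bar G)$, where

$$F_1(t)=[t]_{2T\sqrt d}+2T\sqrt d,\qquad F_2(t)=\min\{1,(t-M)_+\}.$$

Primes denote the same functions evaluated at $Z'$. In particular, $Y'=y'-\beta_H^\top X_H'$.

**Its mean must increase.** For $t\in[0,1]$, let $Y_t=(\beta_{H^c}+t\Delta)^\top X+\xi$. Its standard deviation is at most $2\sqrt d$. The difference of the means depends only on the marginals, so

$$\mathbb EF(Z')-\mathbb EF(Z)=\int_0^1\mathbb E\big[\mathbf 1(|Y_t|<2T\sqrt d)\,(\Delta^\top X)\,F_2(\bar G)\big]dt.$$

By Cauchy–Schwarz, removing the indicator and replacing $\bar G$ by $G$ changes this by $O(\delta\psi^{16})$. Gaussian integration by parts gives

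$$\mathbb E[(\Delta^\top X)F_2(G)]=\mu\delta\,\mathbb P[M<G<M+1]\ge\mu\delta p/2.$$

Therefore

$$\mathbb EF(Z')-\mathbb EF(Z)\gtrsim\delta p. \tag{11}$$

We now bound the same difference through the coupling. We have $0\le F_1\le4T\sqrt d$ and $0\le F_2\le1$. By (10),

$$F(Z')-F(Z)\le|F_1(Y')-F_1(Y)|+O(L/\delta)\,N\,\mathbf 1\big(F_2(\bar G')>F_2(\bar G)\big). \tag{12}$$

**Single changes rarely increase $F_2$.** Suppose that $N=1$ and $F_2(\bar G')>F_2(\bar G)$. The changed coordinate is then some $j\in A$, with $X_j'>X_j$, and $\bar G>M-\iota$. Since $y=y'$,

$$\Delta^\top X=\xi-\xi'-\beta_j'(X_j'-X_j)\le\xi-\xi'.$$

Outside an event of probability $O(\psi^4)$, we have $|G-\bar G|\le1/M$ and $|\xi|+|\xi'|\le2T\sigma\le\delta/M$. In that case

$$G\ge M-O(1/M)\qquad\text{and}\qquad\Delta^\top X/\delta\le1/M.$$

These inequalities are incompatible if $\mu=1$. Otherwise write $\Delta^\top X/\delta=\mu G+\sqrt{1-\mu^2}\,G^\perp$, with $G^\perp$ standard normal and independent of $G$. Because $\mu\ge\sqrt{1-\mu^2}$, they force $G^\perp\le-M+O(1/M)$. Their probability is thus at most $\bar\Phi(M-O(1/M))^2\lesssim p^2$.

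Together with (9), this shows that the second term in (12) has expectation $O(Lp^2/\delta)$.

**The label contributes little.** If $d\ge\psi^{-6}$, then $Y=y$, and

$$\mathbb E|F_1(Y')-F_1(Y)|\le4T\sqrt d\cdot2/d\lesssim\psi^3\sqrt L.$$

Suppose instead that $d<\psi^{-6}$. Let $E$ be the event that the label or some coordinate in $H$ changes. Since $|H|\le d\psi^2$, we have $\mathbb P[E]\le4\psi^2$. Outside $E$ we have $Y=Y'$. In general,

$$Y'-Y=\beta_{H^c}^\top(X'-X)+\Delta^\top X'+\xi'-\xi.$$

On $E$, the first summand vanishes unless $N\ge2$. Apply $|z|\le T+(|z|-T)_+$ to each standardized Gaussian in this expression, and use (9):

$$\mathbb E|Y'-Y|\lesssim\psi^{-1}\big(T\psi^4+d\psi^{32}\big)+(\delta+\sigma)\big(T\psi^2+\psi^{32}\big).$$

In both cases, the first term in (12) has expectation $O(\delta\psi^2\sqrt L)=O(\delta p/\sqrt L)$.

Combining these bounds with (11) gives

$$\delta p\lesssim\frac{Lp^2}\delta+\frac{\delta p}{\sqrt L}.$$

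For small $\psi_0$, the last term is absorbed into the left side. Hence $\delta^2\lesssim Lp=\psi^2L^2$. ∎

This completes the proof of Theorem 1.4.

## Appendix A: Omitted Details from Section 1

### A.1 An Efficient Estimator below the Erasure Threshold

**Proposition A.1.** In the missing model, let $\lambda<1$ and $n\ge Cd/(1-\lambda)^2$ for a large absolute constant $C$. With probability at least $0.99$, least squares on the complete samples has error $O(\sigma/(1-\lambda))$.

*Proof.* The set $I$ of complete samples has size at least $(1-\lambda)n\ge d$. Almost surely any $d$ covariate vectors are linearly independent, which settles the case $\sigma=0$.

For $\sigma>0$, let $e=\hat\beta-\beta$. Orthogonal projection gives $\sum_{i\in I}(e^\top X^{(i)})^2\le\sum_{i\in I}\xi_i^2$. Hence

$$(1-\lambda)\sigma^2\le\frac1n\sum_{i\in I}\big(\sigma^2+\xi_i^2-(e^\top X^{(i)})^2\big)\le\frac1n\sum_{i=1}^n(\sigma^2+\xi_i^2)\,\mathbf 1\Big(|e^\top X^{(i)}|\le\sqrt{\sigma^2+\xi_i^2}\Big).$$

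For fixed $e\ne0$, the last summand has mean $O(\sigma^3/\|e\|)$. As $e$ varies, the events form a class of VC dimension $O(d)$, since each is an intersection of two halfspaces in $(X,\sqrt{\sigma^2+\xi^2})$. The weight has $L^2$ norm $O(\sigma^2)$.

By the VC entropy bound and the maximal inequality [VW96, Theorems 2.6.7 and 2.14.1], the uniform deviation from the mean is $O(\sigma^2\sqrt{d/n})$ with probability $0.99$. Thus $1-\lambda\lesssim\sigma/\|e\|+\sqrt{d/n}$, and the claim follows. ∎

### A.2 Related Work

**Comparison with [DDKLP26] and [LPRT21].** Coordinate-wise couplings were used for mean estimation in [LPRT21]. The regression problem, its rates outside the range $0.49\le\eta d\le2+c$, and the idea of coupling block sums before filling in coordinates are due to [DDKLP26]. Their noiseless construction for intermediate $\eta$ changes two groups in every sample, so it cannot reach load $1$. The new ingredients here are Proposition 2.3, Lemma 3.2, the staircase and Proposition 5.2.

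**Breakdown and bias.** Raymaekers and Rousseeuw [RR23] bound by about $1/(d+1)$ the cellwise breakdown value of regression estimators with an exact-fit property. Our bounds apply to all estimators, including those that exploit the Gaussian design, so both explanations of the data must have the correct law. He and Simpson [HS93] use total variation distances such as (1) to bound the bias under contamination of whole samples.

**Other missingness models.** The papers [VPHK26, CKK26] study realizable contamination, in which only a fraction of the samples is masked in a data-dependent way. Their guarantees concern that model and do not apply to Definition 1.2.

**Ideas from Markov chains.** The sign flip after a rejected move in Proposition 2.3 is modeled on lifted samplers [DHN00]. Routing mass along paths and bounding their congestion follows the canonical paths method [JS89].

### A.3 Open Problems

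We do not know the correct power of $L$ in Theorem 1.4. We also do not give a polynomial-time estimator that attains Proposition 5.2, or one that attains the optimal error under replacements all the way up to $\lambda=1$. Finally, our lower bound excludes the point $(\lambda,\sigma)=(1,0)$, where the coupling leaves no slack in the budget.

## Appendix B: Omitted Details from Section 2

*Proof of Lemma 2.2.* For $\|\beta\|\le b$, the laws $P_\beta$ are images of one Gaussian under uniformly bounded linear maps. So there are $\epsilon_n\to0$ such that, with probability tending to $1$ uniformly in $\beta$, the clean empirical law is at bounded-Lipschitz distance less than $\epsilon_n$ from $P_\beta$.

Call a vector $\beta'$ of norm at most $b$ *plausible* if the observed table can be produced, within budget, from a table whose empirical law is at distance less than $\epsilon_n$ from $P_{\beta'}$. Output the center of the smallest ball containing all plausible vectors, or $0$ if there are none. Because the inequality is strict, it suffices to consider rational $\beta'$ and rational substituted entries, so the estimator is measurable.

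Let $r_n$ be the supremum of the radius of the plausible set over all observed tables. The true vector is plausible with probability tending to $1$, so $\mathcal E\le\limsup_n r_n$.

By Helly's theorem, the radius of a bounded set in $\mathbb R^d$ is the supremum of the radii of its subsets of at most $d+1$ points. For each large $n$, choose a table and plausible vectors $\beta_0^{(n)},\dots,\beta_d^{(n)}$ of radius at least $r_n-1/n$. Take the $d+1$ tables that witness their plausibility, and read the same uniformly random row from each. This gives a random tuple $(Z^0,\dots,Z^d)$.

Any two members of the tuple disagree in a given coordinate with probability at most $\eta$ in the missing model, and at most $2\eta$ in the corrupted model. In either case the bound is $\lambda/(d+1)$. In the missing model all members agree on the complete rows, which have probability at least $1-\lambda$.

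Pass to a subsequence along which $r_n$ tends to its limit superior and each $\beta_i^{(n)}$ converges to some $\beta_i$. The marginals converge weakly to $P_{\beta_i}$, so the joint laws are tight and converge along a further subsequence. Disagreement in a coordinate is an open event, and agreement of all members is a closed event. By the portmanteau theorem, both probability bounds hold in the limit. The radius is continuous in the $d+1$ points, which finishes the proof. ∎
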